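\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\wfomc}{\ensuremath{\mathsf{WFOMC}}}
\newcommand{\mwfomc}{\ensuremath{\mathsf{ColumnwiseWFOMC}}}
\newcommand{\fotwo}{\ensuremath{\mathbf{FO}^2}}
\newcommand{\ctwo}{\ensuremath{\mathbf{C}^2}}
\newcommand{\cmod}{\ensuremath{\mathbf{C}^2_{\mathrm{mod}}}}
\newcommand{\rcl}{\ensuremath{\mathbf{RCL}}}
\newcommand{\sharpP}{\ensuremath{\#\mathsf{P}_1}}
\newcommand{\Mat}[1]{\mathbf{#1}}
\newcommand{\vecdelta}{\boldsymbol{\delta}}
\newcommand{\barw}{\overline{w}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\Up}{\mathsf{up}\,}
\newcommand{\Down}{\mathsf{down}\,}
\newcommand{\Prev}{\mathsf{prev}\,}

\newtheorem{definition}{Definition}
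\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Lifted Inference with Linear Order Axiom\\ beyond Two Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Weighted first-order model counting (\wfomc) is the computational core of lifted inference.
T\'oth and Ku\v{z}elka proved that it takes time polynomial in the domain size for the two-variable fragment with counting quantifiers (\ctwo) and a linear order axiom.
Later work added $k$-th predecessors, modulo counting and the successor relation of a second order.
Must the sentence keep to two variables?
We prove that it need not.
The running time stays polynomial when each element may inspect its relations to all smaller elements by an arbitrary monadic second-order formula, with any number of variables.
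The resulting language contains all the languages above, and none of them can simulate it, even with auxiliary predicates and negative weights.
We also prove two dichotomies between polynomial time and \sharpP-hardness.
They determine exactly which shapes of many-variable universal sentences, and which regular-language quantifiers, can be added to \ctwo{} with a linear order.
\end{abstract}

\section{Introduction}
Lifted inference uses the symmetry of a relational model to answer probabilistic queries without grounding it.
For many models, Markov Logic Networks \citep{MLN} among them, the queries reduce to weighted first-order model counting (\wfomc).
A logical language is called \textit{domain-liftable} if \wfomc{} of each of its sentences can be computed in time polynomial in the domain size.

The two-variable fragment \fotwo{} is domain-liftable \citep{VdB11,Skolem}, and so is its extension \ctwo{} by counting quantifiers \citep{C2}.
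With three variables, the problem can be \sharpP-complete \citep{Beame}.
\citet{TK} proved that \ctwo{} remains domain-liftable under a \textit{linear order axiom}, although that axiom takes three variables to write down.

Their theorem has been strengthened several times.
\citet{Zou} added the $k$-th predecessor relations of the order.
\citet{Kuang} added the successor relation of a second order, and they showed that a full second order leads to \sharpP-hardness.
These results are collected by \citet{Ordered}.
\citet{Sun} added modulo counting quantifiers.%
\footnote{Other domain-liftable extensions, which we do not cover, include the tree axiom \citep{Tree}, the acyclicity and connectedness axioms \citep{Malhotra}, and the many-variable fragments of \citet{Kazemi} and \citet{KL} over unordered domains.}
In all of these languages, the sentence itself has two variables.
It can say that a person has three older friends who smoke, but it has no direct way to say in which order the smokers and the non-smokers appear among those friends.

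In this paper, we remove that restriction.
We introduce \textit{row-column logic} (\rcl), in which an element may read its relations to all smaller elements using full monadic second-order logic.
Our main result (Theorem~\ref{th:main}) is that \rcl{} with a linear order axiom is domain-liftable, also in the presence of cardinality constraints and a further successor relation.
This contains the positive results of the previous paragraph.
The gain does not come from a clever encoding into them: a three-variable sentence of \rcl{} already has no such encoding (Theorem~\ref{th:separation}).

We then show that the extension is the largest possible in two senses.
First, we classify universal sentences with any number of variables by their \textit{shape}, which records the pairs of variables that share an atom (Theorem~\ref{th:shapes}).
Second, we classify quantifiers given by regular languages (Theorem~\ref{th:regular}).
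In both cases, an extension of \ctwo{} with a linear order either translates into \rcl{} or contains a sentence whose unweighted model count is \sharpP-complete.

\section{Background}
We write $[n]=\{1,\ldots,n\}$ and let $\Nat$ contain zero.
Vectors are set in boldface, $|\Mat{k}|$ is the sum of the entries of $\Mat{k}$, and $\vecdelta_j$ is the $j$-th unit vector.
The multinomial coefficient is written $\binom{|\Mat{k}|}{\Mat{k}}$, and $0^0=1$.

\subsection{Weighted First-Order Model Counting}
A vocabulary is a finite set of unary and binary predicates.
Equality is available, and there are no constants or function symbols.
A \textit{possible world} $\omega$ over the domain $[n]$, $n\geq1$, is a set of ground atoms.

\begin{definition}
Let $w$ and $\barw$ assign a rational number to each predicate.
The weight of a possible world is the product, over all ground atoms, of $w(P)$ for each true atom and $\barw(P)$ for each false atom, where $P$ is the predicate of the atom.
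$\wfomc(\phi,n,w,\barw)$ is the total weight of the models of $\phi$ over $[n]$.
\end{definition}

\noindent
The sentence and the weights are fixed, and $n$ is given in unary.
The class \sharpP{} consists of the $\#\mathsf{P}$ functions with unary input \citep{Valiant}.
Hardness refers to polynomial-time Turing reductions.

The language \ctwo{} consists of the formulas with two variables and the quantifiers $\exists^{\geq k}$.
The language \cmod{} also has quantifiers that test the number of witnesses modulo a constant.
A \textit{cardinality constraint} compares the number $|P|$ of true atoms of a predicate $P$ with a given integer, which may vary with $n$.

\subsection{Linear Order and Successor Axioms}
The axiom $\pr{Linear}(\leq)$ requires $\leq$ to be a linear order of the domain.
We call such a world \textit{ordered}, and we set $w(\leq)=\barw(\leq)=1$.
The $k$-th predecessor relation $\pr{Pred}_k(x,y)$ holds if $y$ comes exactly $k$ places after $x$.
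The axiom $\pr{Succ}(S)$ requires $S$ to be the arc set of a directed path through all the elements.
That path need not be related to $\leq$.

The next observation underlies the predecessor encoding of \citet{TK}.

\begin{lemma}
\label{l:chain}
Let $f$ be an injective partial map from $\{a_1<\dots<a_r\}$ to itself.
If $f$ is defined on exactly $r-1$ elements and $f(a)>a$ for each of them, then $f(a_i)=a_{i+1}$ for all $i<r$.
\end{lemma}

\begin{proof}
The arcs $(a,f(a))$ form disjoint increasing paths.
There are $r-1$ arcs, so there is just one path, and it visits every element.
\end{proof}

\noindent
In particular, over ordered worlds, a \ctwo{} sentence can force a fresh predicate to equal $\pr{Pred}_1$.

\subsection{Monadic Second-Order Logic and Language Quantifiers}
Monadic second-order logic (MSO) extends first-order logic by quantification over sets of elements.
A word is viewed as the linear order of its positions, with unary predicates describing the letters.
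We use the classical theorem that a set of nonempty words is definable in MSO if and only if it is regular \citep{Buchi,Elgot}.

Languages also give rise to quantifiers \citep[cf.][]{BIS}.
Let $L\subseteq[k]^*$ and let $\chi_1(x,y),\ldots,\chi_k(x,y)$ be formulas.
Given an element $a$, go through the elements $b<a$ in increasing order.
For each $b$, write down the least $i$ such that $\chi_i(a,b)$ holds, and skip $b$ if there is none.
The formula
$$\mathsf{Q}_L^{<}\,y:(\chi_1,\ldots,\chi_k)$$
holds at $x=a$ if the resulting word is in $L$.
The quantifier $\mathsf{Q}_L^{>}$ is defined in the same way from the elements $b>a$.
The roles of $x$ and $y$ may be exchanged.

For families of languages $\mathcal{B}$ and $\mathcal{F}$, we write $\ctwo[\mathcal{B},\mathcal{F}]$ for \ctwo{} extended by $\mathsf{Q}^<_L$ for $L\in\mathcal{B}$ and by $\mathsf{Q}^>_L$ for $L\in\mathcal{F}$.
We define $\cmod[\mathcal{B},\mathcal{F}]$ likewise.
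A language is \textit{commutative} if it is closed under permuting the positions of a word.

\subsection{A Hard Tiling Problem}
Let $\mathcal{T}$ be a finite set of tiles and let $R_H,R_V\subseteq\mathcal{T}^2$.
A \textit{tiling} of side $\ell$ is a map $t:[\ell]^2\to\mathcal{T}$ with $(t(i,j),t(i,j+1))\in R_H$ for $j<\ell$ and $(t(i,j),t(i+1,j))\in R_V$ for $i<\ell$.
Our hardness proofs start from the following result, which rests on the universal machine of \citet{Beame}.

\begin{lemma}[{\citealp[Lemma 3.2]{Kuang}}]
\label{l:tiling}
There are $\mathcal{T},R_H,R_V$ and tiles $t_1,t_2,t_3,t_4\in\mathcal{T}$ for which the following problem is \sharpP-hard.
Given positive integers $p,q$ in unary, count the tilings of side $p+q+2$ whose first row is $t_1t_2t_3^pt_4^q$.
\end{lemma}

\section{Approach}
The proof of the main result has four steps.
First, we define the new language and check that it contains \cmod.
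Second, we give an algorithm that counts matrices whose rows are accepted by a finite automaton and whose columns satisfy a condition on letter counts.
Third, we turn the ordered models of a sentence into such matrices.
Fourth, we add the successor axiom.

\subsection{Row-Column Logic}
We think of a formula $\varphi(x,y)$ as a table of truth values, with $x$ selecting the row and $y$ the column.
We begin by giving every ground atom one place in the table.
Each binary predicate other than $\leq$ is declared \textit{backward}, \textit{forward} or \textit{one-way}.
The \textit{basic formulas} are the following conjunctions of a \textit{guard} and an atom.

\begin{center}
\begin{tabular}{ll}
\toprule
Predicate & Basic formulas\\
\midrule
unary $U$ & $(x=y)\wedge U(x)$\\
backward $R$ & $(y\leq x)\wedge R(x,y)$ \quad and \quad $(y<x)\wedge R(y,x)$\\
forward $R$ & $(x\leq y)\wedge R(x,y)$ \quad and \quad $(x<y)\wedge R(y,x)$\\
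one-way $R$ & $\top\wedge R(x,y)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
Once the order is fixed, each ground atom of these predicates comes from exactly one basic formula and one pair $(a,b)$ satisfying its guard.
We say that the atom is \textit{stored} at $(a,b)$.
For a backward predicate, both atoms on a pair of elements are stored in the row of the larger one.

\begin{definition}
The formulas of \rcl{} are the basic formulas and those built from them by the following rules.
Each is evaluated at a pair $(a,b)$ of elements of an ordered world.
\begin{enumerate}
\item (Row rule) Let $\varphi_1,\ldots,\varphi_k$ be \rcl{} formulas, $k\geq0$, and let $\mu(x,y)$ be any MSO formula over $\leq$ and unary predicates $P_1,\ldots,P_k$.
The formula $\mu[\varphi_1,\ldots,\varphi_k]$ holds at $(a,b)$ if $\mu(a,b)$ is true when each $P_i$ is interpreted as $\{c:\varphi_i(a,c)\}$.
\item (Column rule) Let $\varphi_1,\ldots,\varphi_k$ be \rcl{} formulas, and let $\mathcal{N}\subseteq\Nat^k$ be decidable in polynomial time on unary inputs.
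The formula $\mathcal{N}[\varphi_1,\ldots,\varphi_k]$ holds at $(a,b)$ if the vector with entries $|\{c:\varphi_i(c,b)\}|$, $i\in[k]$, is in $\mathcal{N}$.
\end{enumerate}
An \rcl{} sentence has the form $\forall x\forall y:\varphi(x,y)$, where $\varphi$ is an \rcl{} formula.
\end{definition}

\noindent
The two rules may be nested to any depth.
The row rule provides the Boolean connectives, through formulas such as $P_1(y)\wedge\neg P_2(y)$.
With $k=0$, it provides every relation that MSO defines from the order.

\begin{example}
\label{ex:interval}
Let $R$ be backward.
The sentence
$$\Psi_{\mathrm{int}}=\forall x_1\forall x_2\forall x_3:(x_1<x_2<x_3)\wedge R(x_3,x_1)\Rightarrow R(x_3,x_2)$$
says that the smaller neighbors of each element form an interval ending just before it.
To write it in \rcl, apply the row rule with $\mu=\forall z\forall z':(z<z'<x)\wedge P_1(z)\Rightarrow P_1(z')$ to the basic formula $(y\leq x)\wedge R(x,y)$.
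\end{example}

The language has no rule for passing from $\varphi(x,y)$ to $\varphi(y,x)$.
It nevertheless contains all of two-variable logic.

\begin{lemma}
\label{l:embedding}
Let $\mathcal{B}$ consist of regular languages, and let $\mathcal{F}$ consist of commutative languages decidable in polynomial time.
Over ordered worlds, every sentence of $\cmod[\mathcal{B},\mathcal{F}]$ is equivalent to an \rcl{} sentence in which all binary predicates are backward.
\end{lemma}

\begin{proof}
Call a property of pairs \textit{definable} if an \rcl{} formula expresses it.
Let $\alpha$ be a property of single elements.
If one of
\begin{equation}
\label{eq:unary}
\alpha(x),\qquad \alpha(y),\qquad (x=y)\wedge\alpha(x)
\end{equation}
is definable, then all three are.
Indeed, the third is the conjunction of $x=y$ with either of the others.
From the third, the row rule with $\exists z:P_1(z)$ gives the first, and the column rule with $\mathcal{N}=\Nat\setminus\{0\}$ gives the second.

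We show by induction on a formula $\chi(x,y)$ of $\cmod[\mathcal{B},\mathcal{F}]$ that
$$\chi^{\downarrow}=(y\leq x)\wedge\chi(x,y)\qquad\text{and}\qquad\chi^{\uparrow}=(y\leq x)\wedge\chi(y,x)$$
are both definable.
For atoms with two variables, they are Boolean combinations of basic formulas and order comparisons.
For atoms with one variable, we use \eqref{eq:unary}.
The Boolean connectives are immediate.

Now consider a quantified formula.
The claim is symmetric in the variable names, so assume that $y$ is being bound.
The formula is then a property of the value $a$ of $x$, and it suffices to define it in one of the forms \eqref{eq:unary}.
The witnesses $b\leq a$ of a subformula $\chi(a,b)$ are the true entries in row $a$ of $\chi^\downarrow$.
The witnesses $b>a$ are the true off-diagonal entries in column $a$ of $\chi^\uparrow$.

Let $s$ and $t$ be the numbers of witnesses of the two kinds.
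A threshold or congruence condition on $s+t$ is a finite Boolean combination of such conditions on $s$ and on $t$.
Those on $s$ are regular, so the row rule defines them.
The column rule defines those on $t$, and \eqref{eq:unary} lets us combine the two.
A quantifier $\mathsf{Q}^<_L$ with regular $L$ is an MSO condition on row $a$ of $\chi_1^\downarrow,\ldots,\chi_k^\downarrow$.
A quantifier $\mathsf{Q}^>_L$ with commutative $L$ depends only on the number of occurrences of each letter $i$.
That is the number of true off-diagonal entries in column $a$ of $\chi_i^\uparrow\wedge\bigwedge_{j<i}\neg\chi_j^\uparrow$, so the column rule applies.

Finally, a sentence $\chi$ is equivalent to $\forall x\forall y:(y\leq x)\Rightarrow\chi^\downarrow$.
\end{proof}

\noindent
The relations $\pr{Pred}_k$ need no separate treatment.
We declare $\pr{Pred}_k$ backward and require its two basic formulas to agree with their first-order definitions from $\leq$.

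\subsection{New Algorithm}
We set logic aside for a moment and solve a counting problem about matrices.

\begin{definition}
A matrix problem consists of a finite alphabet $\Sigma$, letter weights $v:\Sigma\to\Rat$, a deterministic finite automaton over $\Sigma$, and a set $K\subseteq\Nat^\Sigma$ decidable in polynomial time on unary inputs.
A column is admissible if its vector of letter counts is in $K$.
An $n\times n$ matrix over $\Sigma$ is valid if the automaton accepts every row and every column is admissible.
The weight of a matrix is the product of the weights of its entries.
\end{definition}

\noindent
Matrices with regular rows and counted columns are known in constraint programming, where propagating such a constraint is NP-hard \citep{RegularGcc}.
Our setting is easier because all rows obey the same constraint and are therefore interchangeable.

Let the automaton have states $Q$, initial state $q_0$, transition function $\tau$ and accepting states $Q_{\mathrm{acc}}$.
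Algorithm~\ref{algo} fills the matrix one column at a time and remembers only how many rows are in each state.
It describes a new column by its \textit{profile} $\Mat{m}\in\Nat^{Q\times\Sigma}$, where $m_{q\sigma}$ is the number of rows in state $q$ that receive the letter $\sigma$.
We write $\Mat{m}_q=(m_{q\sigma})_{\sigma\in\Sigma}$.
Tables indexed by count vectors are the device of \citet{TK}, and \citet{Sun} attach finite counters to the elements in a similar way.

\begin{algorithm}[tbh]
\caption{\mwfomc}
\label{algo}
\textbf{Input}: A matrix problem and $n\geq1$

\textbf{Output}: The total weight of the valid $n\times n$ matrices
\begin{algorithmic}[1]
\REQUIRE All entries of the tables $T_0,\ldots,T_n$ are zero
\STATE $T_0[n\vecdelta_{q_0}]\gets1$
\FOR{$i=1$ to $n$}
  \FORALL{$\Mat{m}\in\Nat^{Q\times\Sigma}$ with $|\Mat{m}|=n$ and $\sum_q\Mat{m}_q\in K$}
    \STATE $\Mat{k}_{old}\gets\sum_{q,\sigma}m_{q\sigma}\vecdelta_q$
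    \STATE $\Mat{k}_{new}\gets\sum_{q,\sigma}m_{q\sigma}\vecdelta_{\tau(q,\sigma)}$
    \STATE $T_i[\Mat{k}_{new}]\gets T_i[\Mat{k}_{new}]+T_{i-1}[\Mat{k}_{old}]\cdot\prod_q\binom{|\Mat{m}_q|}{\Mat{m}_q}\cdot\prod_{q,\sigma}v(\sigma)^{m_{q\sigma}}$
  \ENDFOR
\ENDFOR
\RETURN the sum of $T_n[\Mat{k}]$ over all $\Mat{k}$ that vanish outside $Q_{\mathrm{acc}}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{l:invariant}
After iteration $i$, the entry $T_i[\Mat{k}]$ is the total weight of the $n\times i$ matrices with admissible columns in which, for each $q\in Q$, exactly $k_q$ rows lead the automaton from $q_0$ to $q$.
\end{lemma}

\begin{proof}
For $i=0$, there is only the empty matrix, and all of its rows are in state $q_0$.

For the inductive step, fix an $n\times(i-1)$ matrix with admissible columns and state counts $\Mat{k}_{old}$.
Every possible next column has one profile $\Mat{m}$, and $|\Mat{m}_q|=(\Mat{k}_{old})_q$ for each $q$.
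To choose a column with this profile, we distribute the letters among the rows in each state, which can be done in $\prod_q\binom{|\Mat{m}_q|}{\Mat{m}_q}$ ways.
All those columns have letter counts $\sum_q\Mat{m}_q$ and weight $\prod_{q,\sigma}v(\sigma)^{m_{q\sigma}}$, and all lead to the state counts $\Mat{k}_{new}$.
None of these quantities depends on the fixed matrix.
Summing over the matrices and the profiles gives the update on Line~6.
\end{proof}

\begin{theorem}
\label{th:matrix}
For a fixed matrix problem, Algorithm~\ref{algo} computes the total weight of the valid $n\times n$ matrices in time polynomial in $n$.
\end{theorem}

\begin{proof}
Correctness is Lemma~\ref{l:invariant} for $i=n$.
Each of the $n$ iterations examines at most $(n+1)^{|Q||\Sigma|}$ profiles, with one polynomial-time test of membership in $K$ for each.
Let $d$ be a common denominator of the letter weights.
At all times, $d^{ni}\,T_i[\Mat{k}]$ is an integer of absolute value at most $(d\sum_\sigma|v(\sigma)|)^{ni}$.
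Hence all numbers have $\mathcal{O}(n^2)$ bits.
\end{proof}

\subsection{Enforcing a Linear Order}
\citet{TK} count the models for one ordering and multiply by $n!$.
Doing so here would destroy the symmetry that Algorithm~\ref{algo} needs, since row $a$ would have to treat the $a$-th position specially.

We therefore count all orderings at once.
Rows are indexed by the \textit{elements} of the domain, and columns by the \textit{positions} in the order.
Each row places a mark at the position that its element occupies.
The linear order axiom then becomes the requirement of one mark in each row and one in each column, and this treats all rows alike.

\begin{lemma}
\label{l:normal}
For every \rcl{} sentence $\psi$ and all weights $(w,\barw)$, there is a matrix problem such that, for every $n$, the models of $\psi\wedge\pr{Linear}(\leq)$ over $[n]$ are in weight-preserving bijection with the valid $n\times n$ matrices.
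\end{lemma}

\begin{proof}
Let $\psi=\forall x\forall y:\varphi$.
Let $\pr{Sub}$ be the finite set consisting of $\varphi$, all \rcl{} formulas used in building it, and all basic formulas of the vocabulary.

A letter is a pair $(s,X)$ with $s\in\{\triangleleft,\bullet,\triangleright\}$ and $X\subseteq\pr{Sub}$.
The three \textit{signs} $s$ stand for $y<x$, $y=x$ and $y>x$, so a sign determines the truth value of every guard.
The alphabet $\Sigma$ consists of those letters for which $\varphi\in X$ and the guard of each basic formula in $X$ is true under $s$.
The weight $v(s,X)$ is a product over the basic formulas $\beta$ whose guard is true under $s$.
If $P$ is the predicate of $\beta$, the factor is $w(P)$ for $\beta\in X$ and $\barw(P)$ otherwise.

A row $(s_1,X_1)\ldots(s_n,X_n)$ is accepted if the following conditions hold.
\begin{enumerate}
\item[(R1)] The word $s_1\ldots s_n$ has the form $\triangleleft^*\bullet\triangleright^*$. Let $d$ be the position of $\bullet$.
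\item[(R2)] For each $\theta=\mu[\varphi_1,\ldots,\varphi_k]$ in $\pr{Sub}$ and each position $j$, we have $\theta\in X_j$ if and only if $\mu(d,j)$ is true on the naturally ordered set $[n]$ with $P_i=\{l:\varphi_i\in X_l\}$.
\end{enumerate}
These conditions form an MSO sentence about the word, so a finite automaton independent of $n$ checks them.
A column is admissible if the following conditions hold.
\begin{enumerate}
\item[(C1)] Exactly one entry has the sign $\bullet$.
\item[(C2)] For each $\theta=\mathcal{N}[\varphi_1,\ldots,\varphi_k]$ in $\pr{Sub}$, let $c_i$ be the number of entries containing $\varphi_i$. If $(c_1,\ldots,c_k)\in\mathcal{N}$, then every entry contains $\theta$. Otherwise, no entry does.
\end{enumerate}
These conditions depend only on the letter counts and can be checked in polynomial time.

Let $\omega$ be a model with the order $e_1<\dots<e_n$.
In row $a$ and column $j$, put the sign comparing $e_j$ with $a$ and the set of formulas of $\pr{Sub}$ that hold at $(a,e_j)$.
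All entries belong to $\Sigma$, and (R1) and (C1) clearly hold.
Conditions (R2) and (C2) restate the semantics of the two rules.
The matrix is thus valid.

Conversely, take a valid matrix.
By (R1) and (C1), the signs $\bullet$ form a permutation matrix.
Let $e_j$ be the row of the sign $\bullet$ in column $j$, and order the domain by $e_1<\dots<e_n$.
By (R1), every sign agrees with this order.
Make the atom stored at $(a,e_j)$ by a basic formula $\beta$ true exactly when the entry in row $a$ and column $j$ contains $\beta$.
Each ground atom is stored exactly once, so this defines a unique ordered world.

In that world, a formula $\theta\in\pr{Sub}$ holds at $(a,e_j)$ if and only if the corresponding entry contains it.
For basic formulas, this follows from the construction and the choice of $\Sigma$.
For the others, it follows by induction from (R2) and (C2).
Every letter contains $\varphi$, so the world is a model, and the two constructions are inverse to each other.
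Finally, each ground atom contributes its factor to exactly one entry, so weights are preserved.
\end{proof}

\begin{theorem}
\label{th:rcl}
The language \rcl{} with a linear order axiom and cardinality constraints is domain-liftable.
\end{theorem}

\begin{proof}
Without cardinality constraints, combine Lemma~\ref{l:normal} and Theorem~\ref{th:matrix}.
Under the bijection, $|P|$ is the total number of occurrences of the basic formulas of $P$ in the matrix, and the contribution of a column is determined by its profile.
We add the running total for each predicate to the index of the tables, and we test the constraints in the final sum.
This multiplies the size of the tables by $\mathcal{O}(n^2)$ for each predicate.
\end{proof}

\subsubsection*{A Worked Example of ColumnwiseWFOMC}
Take unit weights, $n=3$ and the sentence
$$\Psi_{\mathrm{int}}\wedge\big(\forall x\forall y:R(x,y)\Rightarrow y<x\big)\wedge\big(\forall y\,\exists^{\leq1}x:R(x,y)\big)\wedge\pr{Linear}(\leq).$$
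A smaller alphabet than the one in Lemma~\ref{l:normal} is enough here.
Before the mark, we write the truth value of $R(x,y)$ as $0$ or $1$.
Rows must then have the form $0^*1^*\bullet\triangleright^*$, and each column must contain exactly one $\bullet$ and at most one $1$.
Apart from a rejecting sink, which we omit, the automaton has three states: reading zeros, reading ones, and past the mark.

We start with $T_0[(3,0,0)]=1$.
In the first column, one of three rows takes the mark, and at most one of the other two takes a $1$:
$$T_1[(2,0,1)]=3,\qquad T_1[(1,1,1)]=6.$$
From $(2,0,1)$, either unmarked row may take the mark, and the other takes $0$ or $1$.
From $(1,1,1)$, the same is true, except that the row reading ones cannot take a $0$.
Hence,
$$T_2[(1,0,2)]=3\cdot2+6\cdot1=12,\qquad T_2[(0,1,2)]=3\cdot2+6\cdot2=18.$$
The last column is forced, and $T_3[(0,0,3)]=30$.

To check the result, fix the order $1<2<3$.
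The possible relations are $\emptyset$, $\{(2,1)\}$, $\{(3,2)\}$, $\{(2,1),(3,2)\}$ and $\{(3,1),(3,2)\}$, which gives $5\cdot3!=30$ models.

\subsection{Domain-Liftability with a Successor Axiom}
It remains to add a successor relation unrelated to the order.
Like \citet{Kuang}, we keep track of the ends of the path segments built so far.

\begin{theorem}
\label{th:main}
Let $\psi$ be an \rcl{} sentence, let $S$ be one of its binary predicates, and let $\Gamma$ be a conjunction of cardinality constraints.
Then
$$\wfomc(\psi\wedge\Gamma\wedge\pr{Linear}(\leq)\wedge\pr{Succ}(S),n,w,\barw)$$
can be computed in time polynomial in $n$.
The same holds without $\pr{Succ}(S)$.
\end{theorem}

\begin{proof}
The last claim is Theorem~\ref{th:rcl}.
For the first, we use the matrix problem of Lemma~\ref{l:normal}.
An admissible column has one marked row $e$, and its entry in row $a$ specifies the $S$-arcs between $a$ and $e$ that are stored there.
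The column alone therefore determines a set of arcs on the rows.

Call an $n\times i$ matrix with admissible columns \textit{good} if the arcs of its columns, taken with multiplicity, form vertex-disjoint directed paths.
We partition the rows of a good matrix into \textit{units} of three kinds: an isolated row, an inner vertex of a path, and the ordered pair of the first and last vertex of a path with at least one arc.
The \textit{type} of a unit is its kind together with the automaton state of its row, or the ordered pair of states of its two rows.
There are $2|Q|+|Q|^2$ types.
The \textit{configuration} of the matrix is its set of units with their types.

The configuration and the next admissible column determine whether the extended matrix is good and, if so, its configuration.
To see this, replace each old path having at least one arc by a single arc from its first to its last vertex.
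The extension is good exactly when no new arc touches an old inner vertex, and the replacement arcs together with the new arcs form disjoint paths.
The new units can be read off from those paths, and the new states are given by $\tau$.
This update commutes with permutations of the rows.

A column gives each unit a letter or an ordered pair of letters.
Let its \textit{profile} now record how many units of each type receive each letter or pair.
For a fixed configuration, the number of columns with a given profile is a product of multinomial coefficients, one for each type.
Moreover, two pairs (configuration, column) with the same profile differ by a permutation of the rows, obtained by matching units of equal type that receive equal letters.
The profile thus determines the weight of the column, its admissibility, its contribution to each $|P|$, whether the extension is good, and the new number of units of each type.
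We can compute all of these in polynomial time by building one pair with that profile.

We now run Algorithm~\ref{algo} with tables indexed by the numbers of units of each type and by the running totals for $\Gamma$.
We start from $n$ isolated rows in state $q_0$, and we discard the profiles whose extension is not good.
There are polynomially many profiles, since they have a constant number of entries.
The induction of Lemma~\ref{l:invariant} shows that each table entry is the total weight of the good matrices with the given counts.

A valid matrix represents a model of $\pr{Succ}(S)$ exactly when it is good and just one of its units is not an inner vertex.
All prefixes of such a matrix are good, so it is never discarded.
We return the sum of the entries of $T_n$ that have just one such unit, have only accepting states, and satisfy $\Gamma$.
\end{proof}

\noindent
By Lemma~\ref{l:embedding} and the remark after it, Theorem~\ref{th:main} covers \cmod{} with a linear order, its $k$-th predecessor relations, a successor axiom and cardinality constraints, all at once.

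\subsection{Inference in Markov Logic Networks}
A Markov Logic Network consists of hard sentences and soft formulas.
A world that satisfies the hard sentences has probability proportional to $\prod_i\lambda_i^{n_i}$, where $n_i$ is the number of true groundings of the $i$-th soft formula.
We assume the $\lambda_i$ to be positive rationals.

\begin{corollary}
Fix a Markov Logic Network over ordered worlds and a query sentence, all written in \rcl{} with the same declarations of predicates.
The probability of the query, when defined, can be computed in time polynomial in the domain size.
\end{corollary}

\begin{proof}
We use the reduction of \citet{Skolem}.
For each soft formula $\varphi_i$, add a one-way predicate $\xi_i$ with $w(\xi_i)=\lambda_i$ and the sentence $\forall x\forall y:\xi_i(x,y)\Leftrightarrow\varphi_i(x,y)$.
All other weights are one.
A soft formula with one free variable is first restricted to $x=y$.
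The probability is then a ratio of two counts covered by Theorem~\ref{th:rcl}.
\end{proof}

\begin{example}
Order people from the oldest to the youngest, and let $\pr{Fr}$ be a backward predicate that is symmetric and irreflexive.
The row rule gives soft formulas such as ``$x$ smokes if the youngest of its older friends does'' or ``smokers and non-smokers alternate among the older friends of $x$''.
The column rule gives ``most of the younger friends of $y$ smoke''.
We may also impose $\Psi_{\mathrm{int}}$ on $\pr{Fr}$.
The graphs that admit such an ordering are exactly the interval graphs \citep{Olariu}, so we obtain exact inference over ordered interval graphs.
\end{example}

\section{Limits of Domain-Liftability}
We first show that \rcl{} cannot be encoded in the earlier languages.
We then prove a general hardness lemma and derive the two dichotomies from it.

\subsection{Comparison with Two-Variable Encodings}
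A new construct is often shown to be domain-liftable by encoding it with auxiliary predicates, possibly of negative weight.
Skolemization \citep{Skolem} and the predecessor encodings of \citet{TK} work in this way.
Let us say that a weighted sentence $\Phi$ over a larger vocabulary \textit{simulates} $\Psi_{\mathrm{int}}$ if the following holds for every ordered world $\omega$ over $\{\leq,R\}$: the models of $\Phi$ that expand $\omega$ have nonzero total weight exactly when $\omega\models\Psi_{\mathrm{int}}$.

\begin{theorem}
\label{th:separation}
No \cmod{} sentence with a linear order axiom, predecessor relations, a successor axiom and cardinality constraints simulates $\Psi_{\mathrm{int}}$.
This holds even if the weights depend on $n$.
\end{theorem}

\begin{proof}
We use the rank method of communication complexity.
Let $\Phi$ be such a sentence.
Fix the natural order on $[n]$, which also fixes the predecessor relations.
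Split the remaining ground atoms into two groups.
The first contains the atoms on a single element and the atoms on two elements of which the smaller is odd.
The second contains the rest.
Call a function of the world \textit{simple} if it is a sum of $2^{\mathcal{O}(n)}$ terms, each a function of the first group times a function of the second.
A product of a constant number of simple functions is simple.

The weight of a world is simple.
So is the indicator of a cardinality constraint, since we may sum over the number of true atoms in the first group.

The indicator of a \cmod{} sentence is simple as well.
We sum over guesses of the following data: the values of the atoms on a single element and, for each quantified subformula and each element $a$, its truth value at $a$ and its numbers of witnesses $b\neq a$ on the pairs of each group.
These numbers are recorded only up to the threshold of the quantifier, or modulo its modulus, so there are $2^{\mathcal{O}(n)}$ guesses.
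Given a guess, the body of a quantified subformula can be evaluated at $(a,b)$ from the atoms on $\{a,b\}$.
Each group can therefore check its own part of the guess.
Whether the guessed truth values agree with the guessed numbers and the case $b=a$, and whether they make the sentence true, depends on the guess alone.
By induction on the subformulas, only the correct guess can pass all checks, and it does so exactly in the models.

The axiom $\pr{Succ}(S)$ says that all in-degrees and out-degrees are at most one, that exactly one element has in-degree zero, and that there is no cycle.
The first two conditions are in \ctwo.
Under them, the adjacency matrix $A_S$ is nilpotent if there is no cycle and has the eigenvalue $1$ otherwise.
Hence $\det(I-A_S)$ is the indicator of the third condition.
Write $I-A_S=Y+Z$, where $Y$ depends on the first group and $Z$ on the second.
The determinant of $Y+Z$ is a signed sum of at most $4^n$ products of a minor of $Y$ and the complementary minor of $Z$, so it is simple.%
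\footnote{\citet{BCKN} use determinants for a similar purpose on graphs of bounded treewidth.}

Multiplying these functions and summing out the auxiliary atoms in each group, we find that the total weight of the expansions of $\omega$ is a simple function of the atoms of $R$.

Now let $n=3m$, and let $f,f'$ map $\{2m+1,\ldots,3m\}$ to $[m]$.
Define $\omega_{f,f'}$ by making $R(a,b)$ true exactly when $a>2m$, $b<a$, and
$$b\text{ is odd and }b\geq2f(a)-1,\qquad\text{or}\qquad b\text{ is even and }b\geq2f'(a).$$
The first group of atoms depends only on $f$, and the second only on $f'$.
The matrix of total weights indexed by $(f,f')$ therefore has rank $2^{\mathcal{O}(m)}$.

The world $\omega_{f,f}$ satisfies $\Psi_{\mathrm{int}}$.
If $\omega_{f,f'}$ satisfies it, then $R(a,2f(a)-1)$ forces $R(a,2f(a))$, so $f'(a)\leq f(a)$ for all $a$.
If $\Phi$ simulated $\Psi_{\mathrm{int}}$, the matrix would be triangular in the lexicographic order, with a nonzero diagonal.
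Its rank would be $m^m$, which is a contradiction for large $m$.
\end{proof}

\subsection{Hardness from Monotone Maps}
All our hardness results have the same source, namely the ability to say that a map is monotone.

Fix $g\geq1$.
A \textit{$g$-padded world} is an ordered world of size $(2M+1)(g+1)-1$, for some $M\geq1$, with the following predicates.
It has $\pr{Pred}_1$ and unary predicates giving the position of each element modulo $g+1$.
The $2M$ elements whose positions are divisible by $g+1$ are called \textit{active}.
The unary predicates $A$ and $B$ hold on the first $M$ and the last $M$ active elements, respectively.
There is a \textit{gap} of $g$ inactive elements at each end of the order and between any two consecutive active elements.

\begin{definition}
A language tests monotonicity if there are $g\geq1$, a direction (increasing or decreasing) and a sentence $\pr{Mon}(E)$ of the language with the following property.
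Take any $g$-padded world in which $E$ is a nonempty partial injection from $A$ to $B$.
If $E$ is monotone in the given direction, then exactly one interpretation of the auxiliary predicates of $\pr{Mon}(E)$ satisfies it.
Otherwise, none does.
\end{definition}

\begin{lemma}
\label{l:hard}
Suppose that a language contains \ctwo, is closed under conjunction and renaming of predicates, and tests monotonicity.
Then it contains a sentence $\Phi$ such that counting the models of $\Phi\wedge\pr{Linear}(\leq)$ is \sharpP-hard.
\end{lemma}

\begin{proof}
Given an instance $(p,q)$ of Lemma~\ref{l:tiling}, put
$$\ell=p+q+2,\qquad M=\ell^2+p+2,\qquad n=(2M+1)(g+1)-1.$$
We build a sentence $\Phi$, independent of $(p,q)$, whose models for each ordering of $[n]$ are in bijection with the tilings to be counted.
Dividing the model count by $n!$ then completes the reduction.

First, we use \ctwo{} to define $\pr{Pred}_1$ (Lemma~\ref{l:chain}) and the residues, and to state the following.
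\begin{itemize}
\item $A$ and $B$ partition the active elements, and all of $A$ precedes all of $B$.
\item $F$ is a bijection from $A$ onto $B$.
\item $G$ is an injection into $B$ whose domain is a nonempty proper final segment of $A$.
\item The elements that $F$ maps into the range of $G$ form an initial segment of $A$.
\end{itemize}
The first two items make the world $g$-padded.
We add $\pr{Mon}(F)\wedge\pr{Mon}(G)$, with disjoint auxiliary predicates.

Number the elements of $A$ by $1,\ldots,M$.
The domain of $G$ is $\{N+1,\ldots,M\}$ for some $1\leq N<M$, and its range is $F(\{1,\ldots,M-N\})$.
Both maps are monotone in the same direction.
Hence each value of $N$ gives exactly one pair $(F,G)$, and $G(i+N)=F(i)$ for $i\leq M-N$.

For a \ctwo{} formula $\alpha(x)$, define the \ctwo{} formulas
\begin{align*}
\Down\alpha&=\exists y:F(x,y)\wedge\exists x:(G(x,y)\wedge\alpha(x)),\\
\Up\alpha&=\exists y:G(x,y)\wedge\exists x:(F(x,y)\wedge\alpha(x)).
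\end{align*}
Let $\Prev\alpha$ say that $\alpha$ holds after $g+1$ steps backward along $\pr{Pred}_1$.
At $i\in A$, these three formulas say that the element $i+N$, $i-N$ or $i-1$ of $A$, respectively, exists and satisfies $\alpha$.
The formula $\pr{First}=\neg\Prev\top$ selects the element $1$ of $A$.

Second, we add four unary predicates that are false outside $A$ and satisfy, on $A$,
\begin{align*}
\pr{Left}&\Leftrightarrow\pr{First}\vee\Up\pr{Left},&
\pr{Out}&\Leftrightarrow\Prev\pr{Out}\vee(\pr{Left}\wedge\Prev\pr{Diag}),\\
\pr{Diag}&\Leftrightarrow\pr{First}\vee\Prev\Up\pr{Diag},&
\pr{Mark}&\Leftrightarrow\pr{Out}\vee\Down\pr{Mark}.
\end{align*}
Each equivalence is a recursion in one direction along $A$, so the solution is unique.
The predicate $\pr{Left}$ holds on the numbers $1+jN$, and $\pr{Diag}$ on the numbers $1+j(N+1)$, where $j\geq0$.
The least number $1+j(N+1)$ divisible by $N$ is $N^2$.
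Thus $\pr{Out}$ holds exactly on the numbers greater than $N^2$.

We require that exactly one element satisfy $\pr{Out}\wedge\pr{Left}$.
This means $N^2<M\leq N^2+N$.
Since $0<p+2<\ell$, it holds if and only if $N=\ell$.
The elements of $A$ outside $\pr{Out}$ then form an $\ell\times\ell$ square listed row by row, and within the square, $\pr{Mark}$ selects the first $p+2$ columns.

Third, we add a unary predicate $U_t$ for each tile $t$.
Each element of the square carries exactly one tile, and no other element carries any.
We forbid $U_t\wedge\neg\pr{Left}\wedge\Prev U_{t'}$ for $(t',t)\notin R_H$, and we forbid $U_t\wedge\Up U_{t'}$ for $(t',t)\notin R_V$.
The first row is defined by $A\wedge\neg\Up\top$.
In it, we put $t_1$ on $\pr{First}$, $t_2$ on $\Prev\pr{First}$, $t_3$ on the other elements of $\pr{Mark}$, and $t_4$ on the rest.

The predicates $U_t$ now range over exactly the required tilings, and all other predicates are determined by the order.
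\end{proof}

Monotonicity compares two disjoint arcs.
The next lemma reduces it to comparisons of arcs with a common end.
Let $E$ be a nonempty partial injection from $A$ to $B$.
A \textit{companion} of $E$ is a partial injection $D$ that shares no arc with $E$, whose range is contained in that of $E$, and whose domain is that of $E$ with exactly one element removed.
Being a companion is expressible in \ctwo.

\begin{lemma}
\label{l:companion}
If $E$ is increasing, then exactly one companion $D$ of $E$ satisfies
\begin{align}
D^{-1}(b)&<E^{-1}(b)&&\text{for all $b$ in the range of $D$,}\label{eq:back}\\
E(a)&<D(a)&&\text{for all $a$ in the domain of $D$.}\label{eq:forth}
\end{align}
Otherwise, no companion does.
\end{lemma}

\begin{proof}
Let $a_1<\dots<a_r$ be the domain of $E$, and let $D$ be such a companion.
The map $E^{-1}\circ D$ is injective and defined on $r-1$ of these elements.
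By \eqref{eq:back}, it moves each of them upward.
Lemma~\ref{l:chain} gives $D(a_i)=E(a_{i+1})$ for $i<r$, so $D$ is unique.
By \eqref{eq:forth}, we have $E(a_i)<E(a_{i+1})$, so $E$ is increasing.
Conversely, if $E$ is increasing, this $D$ is a companion satisfying both conditions.
\end{proof}

\subsection{Universal Sentences with Many Variables}
We now ask which universal sentences can be added to \ctwo{} with a linear order.
Such sentences forbid ordered patterns, which is a common way to describe graph classes \citep[see][]{HMR}.

\begin{definition}
A shape is a simple graph $H$ on a vertex set $[k]$.
A sentence has shape $H$ if it is of the form
$$\forall x_1\ldots\forall x_k:(x_1<\dots<x_k)\Rightarrow\psi,$$
where $\psi$ is quantifier-free, does not use $\leq$ or $=$, and contains an atom on two different variables $x_i,x_j$ only if $\{i,j\}$ is an edge of $H$.
For a set of shapes $\mathcal{H}$, the language $\ctwo[\mathcal{H}]$ consists of the finite conjunctions of \ctwo{} sentences and sentences with shapes in $\mathcal{H}$.
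\end{definition}

\noindent
Over ordered worlds, every universal sentence is equivalent to a conjunction of sentences of this form, by a case distinction on how its variables are ordered.

Two different edges $\{i<j\}$ and $\{i'<j'\}$ are, up to exchanging them, in one of five positions.
\begin{center}
\begin{tabular}{ccccc}
\toprule
consecutive & upper fork & lower fork & crossing & nesting\\
\midrule
$j\leq i'$ & $j=j'$ & $i=i'$ & $i<i'<j<j'$ & $i<i'<j'<j$\\
\bottomrule
\end{tabular}
\end{center}
A position \textit{occurs} in $\mathcal{H}$ if some member of $\mathcal{H}$ has two edges in that position.

\begin{theorem}
\label{th:shapes}
Let $\mathcal{H}$ be any set of shapes.
If no crossing, no nesting and at most one of the two kinds of fork occur in $\mathcal{H}$, then $\ctwo[\mathcal{H}]$ with a linear order axiom is domain-liftable.
Otherwise, it contains a sentence whose unweighted model count is \sharpP-complete.
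\end{theorem}

\begin{proof}
For the first claim, we may assume that no lower fork occurs, since reversing the order exchanges the two kinds of fork.
Declare all binary predicates backward.
By Lemma~\ref{l:embedding} and Theorem~\ref{th:rcl}, it suffices to express a sentence of shape $H\in\mathcal{H}$ in \rcl.
We may assume $k\geq2$.

Let $c_1<\dots<c_r=k$ list the upper ends of the edges of $H$ together with $k$, and put $c_0=1$.
Edges with different upper ends are consecutive.
Hence an edge with upper end $c_t$ has its lower end in $\{c_{t-1},\ldots,c_t-1\}$.

Write $\neg\psi$ in disjunctive normal form, and fix a disjunct $\gamma$.
Let $\alpha_t(x)$ say that there are $x_1<\dots<x_{c_t}=x$ satisfying all literals of $\gamma$ on these variables.
The property $\alpha_0$ is a conjunction of literals on one variable, so \rcl{} defines it.
For $t\geq1$, the property $\alpha_t(x)$ holds if and only if there are $x_{c_{t-1}}<\dots<x_{c_t}=x$ that satisfy
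\begin{itemize}
\item $\alpha_{t-1}(x_{c_{t-1}})$,
\item the literals of $\gamma$ on a single one of these variables, and
\item the literals of $\gamma$ that link $x$ to another of these variables.
\end{itemize}
Each requirement is a property of a pair $(x,x_i)$ with $x_i\leq x$.
It is definable in \rcl{} by induction, by \eqref{eq:unary} and by the basic formulas.
One application of the row rule therefore defines $\alpha_t$.
The given sentence says that, for every $\gamma$, no element satisfies $\alpha_r$.

For the second claim, membership in \sharpP{} follows by guessing a world and checking it.
By Lemma~\ref{l:hard}, it remains to test monotonicity.
We use at most two shapes of $\mathcal{H}$, and we take $g$ at least as large as their numbers of vertices.
Let such a shape have edges $\{i<j\}$ and $\{i'<j'\}$, and let $E,E'\subseteq A\times B$.
In a $g$-padded world, the sentence
$$\forall x_1\ldots\forall x_k:(x_1<\dots<x_k)\Rightarrow\neg\big(E(x_i,x_j)\wedge E'(x_{i'},x_{j'})\big)$$
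says precisely that no arc of $E$ and arc of $E'$ have their ends ordered like those of the two edges.
Indeed, the gaps always supply values for the remaining variables.

Since $A$ precedes $B$, any two arcs of a partial injection $E$ from $A$ to $B$ either cross or nest.
If a nesting occurs in $\mathcal{H}$, we forbid nested arcs of $E$, which says that $E$ is increasing.
If a crossing occurs, we forbid crossing arcs, which says that $E$ is decreasing.

If both forks occur, let $\pr{Mon}(E)$ state that $D$ is a companion of $E$ and forbid two patterns.
With the upper fork, we forbid $a<a'<b$ with $E(a,b)$ and $D(a',b)$.
With the lower fork, we forbid $a<b<b'$ with $D(a,b)$ and $E(a,b')$.
As $D$ and $E$ share no arc, these are the conditions \eqref{eq:back} and \eqref{eq:forth}, and Lemma~\ref{l:companion} applies.
\end{proof}

\begin{example}
Consider three variables $x_1<x_2<x_3$.
We may add to \ctwo{} any number of sentences with no atom on $\{x_1,x_2\}$, such as $\Psi_{\mathrm{int}}$.
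We may instead add any number of sentences with no atom on $\{x_2,x_3\}$.
Allowing both kinds together leads to \sharpP-hardness.
\end{example}

\subsection{Regular Quantifiers}
Our second dichotomy explains the asymmetry between the two rules of \rcl.

\begin{theorem}
\label{th:regular}
Let $\mathcal{B}$ and $\mathcal{F}$ be any families of regular languages.
If at least one of the two families contains only commutative languages, then $\ctwo[\mathcal{B},\mathcal{F}]$ with a linear order axiom is domain-liftable.
Otherwise, it contains a sentence whose unweighted model count is \sharpP-complete.
\end{theorem}

\begin{proof}
If all languages in $\mathcal{F}$ are commutative, apply Lemma~\ref{l:embedding} and Theorem~\ref{th:rcl}.
If all languages in $\mathcal{B}$ are, first reverse the order.
That exchanges the two families and reverses their words, which preserves regularity and commutativity.

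Now let $L\in\mathcal{B}$ and $L'\in\mathcal{F}$ be noncommutative.
Every permutation is a product of adjacent transpositions, so there are words $u,z,u',z'$ and letters $c,d,c',d'$ with
$$ucdz\in L,\qquad udcz\notin L,\qquad u'c'd'z'\in L',\qquad u'd'c'z'\notin L'.$$
Choose $g\geq1$ no smaller than the lengths of the four words.
In a $g$-padded world, consider the gap before $A$, the gap between $A$ and $B$, and the gap after $B$.
Each element of these three gaps is singled out by a \ctwo{} formula, using its residue and its place relative to $A$ and $B$.

Let $D$ be a companion of $E$, and let $x$ be in the range of $D$.
Choose the formulas $\chi_i(x,y)$ so that they spell $u$ in the first gap, give the letter $c$ when $D(y,x)$, give the letter $d$ when $E(y,x)$, spell $z$ in the second gap, and skip all other elements.
The word read by $\mathsf{Q}^<_L$ is $ucdz$ if $D^{-1}(x)<E^{-1}(x)$, and it is $udcz$ otherwise.
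This expresses \eqref{eq:back}.

Next, let $x$ be in the domain of $D$.
Spell $u'$ in the second gap, give $c'$ when $E(x,y)$ and $d'$ when $D(x,y)$, and spell $z'$ in the third gap.
Then $\mathsf{Q}^>_{L'}$ expresses \eqref{eq:forth}.
By Lemma~\ref{l:companion}, the language tests monotonicity, and Lemma~\ref{l:hard} gives hardness.
Membership in \sharpP{} again follows by guessing a world and checking it.
\end{proof}

\begin{remark}
Neither rule of \rcl{} can be given the power of the other without causing \sharpP-hardness.
A column rule that could test its column for membership in one noncommutative regular language $L'$, skipping chosen entries, would define $\mathsf{Q}^>_{L'}$, and Theorem~\ref{th:regular} would apply.
A row rule that could compare the sizes of two sets would test monotonicity.
Indeed, $E$ is increasing exactly when, for each of its arcs $(a,b)$, the domain of $E$ has as many elements below $a$ as its range has below $b$.
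\end{remark}

\section{Conclusion}
We proved that \wfomc{} with a linear order axiom stays polynomial in the domain size for \rcl, a language with arbitrarily many variables and with set quantifiers.
The proof counts all orderings together, which keeps the domain elements interchangeable while each of them runs a finite automaton.
The two dichotomies show that, unless $\sharpP\subseteq\mathsf{FP}$, this accounts for every domain-liftable extension of \ctwo{} with a linear order by shapes of universal sentences or by regular quantifiers.

The degree of our polynomial depends on the size of the automaton, which can be non-elementary in the length of an MSO formula.
For practical use, it is better to specify the automaton directly, as we did in the worked example.

\end{document}
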